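# Calibrating an $n\times n$ correlation matrix with entrywise bounds is as hard as a sparse semidefinite program of size $n^2$

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the worst-case cost of computing, to high accuracy, the nearest correlation matrix whose entries are at least a fixed rational number $\ell\in[0,1)$. This least squares semidefinite program is strongly convex and strictly feasible, and its dual gradient costs one spectral decomposition. We show that it is nevertheless complete for sparse semidefinite programming. A trace-normalized semidefinite feasibility problem of size $s$, with one matrix variable and any number of nonnegative scalar variables, reduces in nearly linear time to an instance of order $O(\sqrt s)$. If the problem is feasible, its solution set is affinely isomorphic to the set of Lagrange multipliers, and errors are transferred with polynomial loss. Consequently, for $a\ge2$ and up to logarithmic factors, approximate KKT points can be computed in time $n^a$ if and only if feasible problems of this form can be solved approximately in time $s^{a/2}$. For polynomially bounded and conditioned sparse linear systems, the reduction produces nondegenerate, strictly complementary and polynomially conditioned instances. Computing their multipliers is as hard as solving the linear system, even when the primal solution, the active set and a nearby starting point are supplied.

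**Keywords** Semidefinite programs · Correlation matrix · Active set · Lagrange multipliers · Fine-grained complexity

**Mathematics Subject Classification** 90C22 · 90C60 · 68Q25

## 1 Introduction

Write $\mathcal S^n$ for the real symmetric matrices of order $n$ and $\mathcal S^n_+$ for the positive semidefinite ones. Fix a rational number $\ell\in[0,1)$. This paper concerns the calibration problem

$$
\begin{array}{ll}\min&\frac12\|X-G\|_F^2\\ \text{s.t.}&X_{ii}=1,\quad i=1,\dots,n,\\ &X_{ij}\ge \ell,\quad i\ne j,\\ &X\in\mathcal S^n_+,\end{array}\tag{1.1}
$$

where $G\in\mathcal S^n$ has entries in $[-1,1]$. It is one of the simplest least squares semidefinite programs with many inequality constraints. Lower bounds on all correlations arise in financial stress testing, as in example E7 of [18].

The version without bounds was treated by Higham [10] and by Qi and Sun [17]. For additional linear constraints, Malick [14] and Boyd and Xiao [2] used quasi-Newton and gradient methods on the dual. Gao and Sun [8] gave a smoothing Newton method, and He, Xu and Yuan [9] used alternating directions. Shen, Wang, Xue and Zhang [18] estimate the dual active set and then switch between L-BFGS and semismooth Newton steps. They prove local quadratic convergence under nondegeneracy and strict complementarity, and they solve instances with millions of bounds in a few hundred iterations. Cui, Liang, Sun and Toh [4] deal with nonunique multipliers in the related projection onto the doubly nonnegative cone.

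The common aim of these methods is to reach high accuracy with few iterations, each costing about one spectral decomposition of order $n$. General interior point methods are much more expensive. With $\Theta(n^2)$ constraints, the best bounds known to us are about $n^{9/2}$ arithmetic operations, using fast matrix multiplication [11, 19]. This leaves a basic question. Does the structure of (1.1) make it easier in the worst case than a general semidefinite program with the same amount of data?

In this paper we show that it does not. We compare (1.1) with *normalized programs*. These are semidefinite feasibility problems with integer data, one matrix variable, nonnegative scalar variables, and total trace one. Their size $s$ is the length of a sparse encoding plus one word for each scalar unknown and each entry of the matrix variable (Sect. 2.3). We prove the following.

1. A normalized program of size $s$ reduces in time $s\log^{O(1)}s$ to an instance of (1.1) of order $n=O(\sqrt s)$. If the program is feasible, the dual solution set is affinely isomorphic to its solution set. Moreover, a dual point with small KKT residual $\varepsilon$ yields a solution with residual $s^{O(1)}\sqrt\varepsilon$. The nearest matrix alone, computed accurately, decides approximate feasibility (Theorem 4.1).
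2. For $a\ge2$, approximate KKT points of (1.1) can be found in time $n^a$ if and only if feasible normalized programs can be solved approximately in time $s^{a/2}$. Factors polynomial in $\log(ns/\varepsilon)$ and in the bit length of the entries of $G$ are ignored here (Theorem 4.2).
3. A linear system with $N$ nonzeros, polynomially bounded integer data and a polynomially bounded inverse reduces to an instance of order $O(\sqrt{N\log N})$. This instance is nondegenerate and strictly complementary, with inverse polynomial margins. Its primal solution and active set are known, and its multipliers encode the solution of the system (Theorem 5.2).

For example, suppose that polylogarithmically many iterations of cost $O(n^3)$ always sufficed for (1.1). Then sparse normalized linear programs could be solved in time about $s^{3/2}$. If they sufficed only on the regular instances of item 3, the same would follow for the linear systems described there. We know of no subquadratic high-accuracy algorithm for either problem; see [3, 15] for general bounds.

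The closest earlier results concern linear problems. Itai [12] reduced linear programming to two-commodity flow, and Ding, Kyng and Zhang [6] made this reduction nearly linear in time and stable under errors. De Loera and Onn [5] and Průša and Werner [16] proved universality for other classes of linear programs. Kyng and Zhang [13] did so for structured linear systems. We follow this line in the form of our statements and in splitting coefficients into digits. Encoding relations between vectors by prescribed inner products is familiar from hardness proofs for completion with a rank constraint, such as [7].

The main difficulty is the dimension. A gadget that spends one row of $X$ per constraint gives order at least proportional to the number of constraints. The resulting time bound is then too weak to be of interest. We need to store about $n^2$ arbitrary constraints in a matrix of order $n$. We do so by laying out a permutation network [1, 20, 21] in such a way that all its equations are products of $O(n)$ row patterns with $O(n)$ column patterns. The patterns are then built into the kernel of the primal solution.

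Section 2 collects facts about the dual and defines normalized programs. Section 3 gives the reduction. Section 4 analyzes the errors and proves the equivalence. Section 5 treats regular instances, and Sect. 6 concludes.

## 2 The dual problem and optimality conditions

### 2.1 The dual problem

Let $J$ be the all-ones matrix and put

$$E=\ell J+(1-\ell)I,\qquad \mathcal Y=\{Y\in\mathcal S^n: Y_{ij}\ge0\text{ for } i\neq j\}.$$

Let $[\cdot]_+$ be the projection onto $\mathcal S^n_+$. The dual of (1.1) (see [8, 18]) is to minimize over $\mathcal Y$ the convex function

$$
\begin{aligned}
f(Y)&=\max_{X\succeq0}\Big\{\langle X-E,Y\rangle-\tfrac12\|X-G\|_F^2\Big\}\\
&=\tfrac12\|[G+Y]_+\|_F^2-\langle E,Y\rangle-\tfrac12\|G\|_F^2 .
\end{aligned}\tag{2.1}
$$

Put $X(Y)=[G+Y]_+$ and $S(Y)=X(Y)-G-Y\succeq0$. Then $\nabla f(Y)=X(Y)-E$. As in [18], accuracy is measured by the KKT residual

$$\varrho(Y)=\|Y-\Pi_{\mathcal Y}[Y-\nabla f(Y)]\|_F .$$

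The matrix inside the norm has diagonal entries $\nabla f(Y)_{ii}$ and off-diagonal entries $\min(Y_{ij},\nabla f(Y)_{ij})$.

Throughout, implicit constants may depend on $\ell$, and $\|Y\|_1=\sum_{i,j}|Y_{ij}|$.

**Lemma 2.1** *Let $\sigma_0=(1-\ell)/2$ and $Y\in\mathcal Y$.*

(a) $f(Y)\ge\sigma_0\|Y\|_1-4n^2$. *In particular, dual solutions satisfy $\|Y\|_1=O(n^2)$.*

(b) *If $\varrho(Y)\le\varepsilon\le\sigma_0/2$, then $f(Y)-\min_{\mathcal Y} f=O(n^2\varepsilon)$.*

(c) *For every feasible $X_0$,*

$$
\begin{aligned}
\Delta(Y)&:=f(Y)+\tfrac12\|X_0-G\|_F^2\\
&\phantom{:}=\tfrac12\|X(Y)-X_0\|_F^2+\langle X_0,S(Y)\rangle+\langle X_0-E,Y\rangle ,
\end{aligned}\tag{2.2}
$$

*and the three terms on the right are nonnegative.*

*Proof* For (a), insert $X=(\ell+\sigma_0)J+\sigma_0(I+\mathrm{Diag}(\mathrm{sign}\,Y_{ii}))\succeq0$ into (2.1). Then $\langle X-E,Y\rangle=\sigma_0\|Y\|_1$ and $|X_{ij}-G_{ij}|\le5/2$. The second assertion follows from $f(0)\le0$.

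For (b), let $g=\nabla f(Y)$. Since $|g_{ii}|\le\varepsilon$ and $X(Y)\succeq0$, we have $|g_{ij}|\le3$. Off the diagonal, $g_{ij}\ge-\varepsilon$ and $g_{ij}Y_{ij}\le\varepsilon(Y_{ij}+3)$. Hence, for all $Y'\in\mathcal Y$,

$$f(Y)-f(Y')\le\langle g,Y-Y'\rangle\le\varepsilon(\|Y\|_1+\|Y'\|_1+3n^2).$$

Taking $Y'=0$ and using (a) gives $\|Y\|_1=O(n^2)$. Now take $Y'$ optimal.

For (c), expand the left side and substitute $G=X(Y)-S(Y)-Y$ in $\langle X_0,G\rangle$. □

### 2.2 Optimality conditions

Problem (1.1) satisfies the Slater condition. Let $X^*$ be its solution. Then $\min_{\mathcal Y}f=-\frac12\|X^*-G\|_F^2$, and the minimum is attained. A feasible $X$ equals $X^*$ if and only if some $Y$ satisfies

$$
Y\in\mathcal Y,\qquad\langle X-E,Y\rangle=0,\qquad S:=X-G-Y\succeq0,\qquad SX=0.\tag{2.3}
$$

In that case the solutions $Y$ of (2.3) are exactly the dual solutions. An off-diagonal position is *active* if $X^*_{ij}=\ell$.

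**Definition 2.1** An instance of (1.1) is *$\kappa$-regular* if it has a dual solution $Y^*$ such that

- (R1) all eigenvalues of $G+Y^*$ have modulus at least $1/\kappa$;
- (R2) $Y^*_{ij}+X^*_{ij}-\ell\ge1/\kappa$ for all $i\ne j$;
- (R3) $\|HX^*\|_F\ge\|H\|_F/\kappa$ for every $H\in\mathcal S^n$ supported on the diagonal and the active positions.

Conditions (R2) and (R3) are quantitative forms of strict complementarity and constraint nondegeneracy, the hypotheses of [18, Theorem 5.3]. Condition (R3) makes $Y^*$ unique, and (R1) makes $f$ smooth near $Y^*$.

### 2.3 Normalized programs

A *normalized program* $P$ asks for $U\in\mathcal S^{n_0}$ and $x\in\mathbb R^q$ with

$$
U\succeq0,\qquad x\ge0,\qquad a_i^Tz=b_i\quad(i=1,\dots,m).\tag{2.4}
$$

Here $z$ lists the entries $U_{ij}$, $i\le j$, and $x_j$. The data are integers, and one of the equations is $\mathrm{tr}\,U+\sum_jx_j=1$. We allow $n_0=0$, which gives linear programming. A problem with a known trace bound takes this form after adding a slack variable and rescaling.

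Suppose the data contain $N_0$ nonzero numbers with $\Lambda$ binary digits in total. We say that $P$ has *size $s$* if $s\ge16$ and

$$(n_0^2+q+N_0)\log_2s+\Lambda\le s .$$

Let $c_i=\max(\|a_i\|_\infty,|b_i|)$, which we may assume positive. For $t\in\{0,1\}$ put

$$\mathrm{res}_t(z)=\max_i|a_i^Tz-tb_i|/c_i .$$

An *$\varepsilon$-solution* has $U\succeq0$, $x\ge0$ and $\mathrm{res}_1(z)\le\varepsilon$. We need $t=0$ only in Sect. 5.

We write $O^*(\delta)$ for a quantity of norm at most $Cs^c\delta$, where $c$ is an absolute constant and $C$ depends only on $\ell$. All dimensions will be polynomial in $s$, so the choice of norm does not matter. Running times may be read as bit operations on a random access machine or as arithmetic operations. The reductions are valid in both models.

## 3 The reduction

Let $P$ have size $s$. Let $d$ be the least integer with $4^d\ge16s/\log_2s$, and put $k=2^d$ and $K=k^2$. Then

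$$d\ge\tfrac14\log_2s,\qquad n_0\le k,\qquad Kd=\Theta(s).$$

The elements of $\Omega=\{0,1\}^d\times\{0,1\}^d$ are called *terminals*. We identify $1,\dots,n_0$ with distinct elements of $\{0,1\}^d$.

### 3.1 Evaluating the equations with two permutations

**Lemma 3.1** *In time $s\log^{O(1)}s$ one can compute*

- *permutations $\pi_1,\pi_2$ of $\Omega$ and coefficients $\alpha_1(w),\alpha_2(w)\in k^{-1}\mathbb Z\cap[-1,1]$;*
- *an input terminal for each component of $z$, and an input terminal $w_0$ for a scalar $t$;*
- *an output terminal, not an input, for each equation,*

*with the following properties. For given inputs $(t,z)$, the rules*

$$
\zeta(w)=\alpha_1(w)\zeta(\pi_1w)+\alpha_2(w)\zeta(\pi_2w)\qquad(w\text{ not an input})\tag{3.1}
$$

*have a unique solution $\zeta$, and*

(a) *$\|\zeta\|_\infty\le K\max(|t|,\|z\|_\infty)$, and $\zeta(i,j)=U_{ij}$ for $1\le i,j\le n_0$;*

(b) *the $i$th output equals $(a_i^Tz-tb_i)/c_i'$, where $0<c_i'\le kc_i$;*

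(c) *if $\zeta'$ satisfies the rules and the input assignments with error at most $\delta$, then $\|\zeta'-\zeta\|_\infty\le2K^2\delta$.*

*Proof* Treat $-b_i$ as the coefficient of $t$. Expand every coefficient in base $k$, giving its digits the sign of the coefficient.

For each input create a chain of *copy nodes*, each equal to its predecessor. The chain has one node for every nonzero digit of every coefficient of that input. For $U_{ij}$ with $i<j$, add one more copy. Place the input $U_{ij}$ at terminal $(i,j)$ and this extra copy at $(j,i)$.

For an equation whose longest coefficient has $T$ digits, create a chain of *accumulator nodes*, starting from zero. For $j=0,\dots,T-1$, first divide the accumulator by $k$. Then, for each coefficient whose $j$th digit $e$ is nonzero, add $e/k$ times the copy reserved for that digit. The last node has value $k^{-T}(a_i^Tz-tb_i)$, and $k^{T-1}\le c_i$. This gives (b).

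The number of nodes is at most

$$1+n_0^2+q+3(N_0+\Lambda/d)\le 1+12s/\log_2s\le K,$$

so the remaining nodes can be placed at distinct terminals. Let $\pi_1$ send a node to its predecessor in its chain. Let $\pi_2$ send an accumulator node to the copy that it reads. Both maps are injective where defined. Extend them to permutations, using zero coefficients for the new pairs. Unused terminals receive the rule $\zeta(w)=0$.

An accumulator is a combination of at most $K$ copies with coefficients in $[-1,1]$, which gives (a). Errors add up to at most $K\delta$ along a copy chain, and then to at most $K(K+1)\delta$ along an accumulator chain. This gives (c). □

### 3.2 Routing

Let $\mathcal G$ consist of four maps of $\{0,1\}^d$: the identity, the flip of the last bit, and the two cyclic shifts by one place. Call a permutation $\phi$ of $\Omega$ *elementary* if for every $w=(w_1,w_2)$ there are $g,g'\in\mathcal G$ with $\phi(w)=(gw_1,g'w_2)$. The maps $g,g'$ may depend on $w$.

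The next lemma is the theorem of Beneš [1] and Waksman [21] in the shuffle form of Stone [20].

**Lemma 3.2** *Every permutation $\pi$ of $\Omega$ is a product of $O(d)$ elementary permutations, which can be found in time $Kd^{O(1)}$.*

*Proof* Regard $w$ as an edge joining $w$ with its first bit deleted to $\pi(w)$ with its first bit deleted. This defines a 2-regular bipartite multigraph, whose edges can be properly colored by $0$ and $1$. Replace the first bit of each $w$ by its color, route the two color classes recursively, and finally correct the first bit. Thus $\pi$ is a product of $4d-1$ permutations that change only the bit in position $1,2,\dots,2d,\dots,2,1$, respectively.

Conjugate each factor by the cyclic shift that moves its bit to the last place of its half. The factor becomes elementary. Between consecutive factors in the same half, the shifts combine to a shift by one place. The two changes of half and the two ends require at most $2d$ such shifts each. □

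### 3.3 The array system

An *array system* has an unknown matrix $Z\in\mathbb R^{\mathcal I\times\mathcal J}$. It comes with a set $\mathcal R\subset(\{\pm1\}\times\mathcal I)^4$ of *row patterns* and a set $\mathcal C\subset\mathcal J^4$ of *column patterns*. For $\rho=(\epsilon_\mu,i_\mu)_{\mu=1}^4$ and $\gamma=(j_\mu)_{\mu=1}^4$ put

$$Z[\rho,\gamma]=\sum_{\mu=1}^4\epsilon_\mu Z(i_\mu,j_\mu).$$

The constraints are $\|Z\|_2\le1$ together with

- *entry equations* $Z(i,j)=0$ or $Z(i,j)=\frac12$ on some entries;
- *sign constraints* $Z(i,j)\ge0$ on some other entries;
- *pattern equations* $Z[\rho,\gamma]=0$ or $Z[\rho,\gamma]=2$ on some pairs in $\mathcal R\times\mathcal C$.

The *width* is $|\mathcal I|+|\mathcal J|+|\mathcal R|+|\mathcal C|$. The number of equations may be quadratic in the width. The *$t$-equations* are the entry and pattern equations with their right sides multiplied by $t$.

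**Proposition 3.1** *In time $s\log^{O(1)}s$ one can construct an array system of width $\Theta(\sqrt s)$ and a number $\tau\in(0,\frac12]$ with $1/\tau=O^*(1)$. There are also a linear map $\Phi(t,z)$ of norm $O^*(1)$ and a read-out $z(Z)$. Each component of $z(Z)$ is $1/\tau$ times one entry of $Z$, and $z(\Phi(t,z))=z$. For $t\in\{0,1\}$ the following hold.*

(a) *If $\mathrm{res}_t(z)=0$, then $\Phi(t,z)$ satisfies the $t$-equations.*

(b) *If $Z$ satisfies the $t$-equations with error at most $\delta$, then $z=z(Z)$ satisfies $\mathrm{res}_t(z)=O^*(\delta)$ and $Z=\Phi(t,z)+O^*(\delta)$.*

(c) *$\Phi(1,z)$ is block diagonal with first block $I-\tau U$. If $\|z\|_\infty\le1$, the remaining block has spectral norm at most $\frac12$. The entries with sign constraints are $\tau x_1,\dots,\tau x_q$.*

*In particular, the read-out is an affine bijection from the solutions of the array system onto those of $P$.*

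*Proof* **Layers.** We introduce unknowns $W(w,j)$ for $w\in\Omega$ and $0\le j<D$, where $D=\Theta(d)$. Layer $0$ will hold $\tau\zeta$. For each $\iota\in\{1,2\}$ we create two runs of consecutive layers.

The first run applies $\pi_\iota$ to layer $0$. By Lemma 3.2, this takes $O(d)$ equations per terminal of the form

$$
W(w,j+1)=W(\phi w,j')\qquad(\phi\text{ elementary}),\tag{3.2}
$$

where $j'=0$ in the first step and $j'=j$ afterwards. The last layer $r_\iota$ of this run satisfies $W(w,r_\iota)=W(\pi_\iota w,0)$.

The second run multiplies by $\alpha_\iota(w)$. Write $k\alpha_\iota(w)=e_*+\sum_{u=0}^{d-1}e_u2^u$ with $e_*,e_u\in\{0,\pm1\}$. Impose

$$
\begin{aligned}
W(w,r_\iota+1)&=e_*W(w,r_\iota),\\
2W(w,r_\iota+u+2)&=W(w,r_\iota+u+1)+e_uW(w,r_\iota)\qquad(0\le u<d).
\end{aligned}\tag{3.3}
$$

The last layer $p_\iota$ then holds $\alpha_\iota(w)W(w,r_\iota)$. No value in this run exceeds $|W(w,r_\iota)|$ in modulus.

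Finally, impose

$$
W(w,0)=W(w,p_1)+W(w,p_2)\qquad(w\text{ not an input}).\tag{3.4}
$$

Add the entry equations $W(w,0)=0$ at the outputs and the sign constraints $W(w,0)\ge0$ at the inputs $x_j$.

**Layout.** Let $h=\lceil\sqrt D\,\rceil$ and write $j=j_1h+j_2$ with $0\le j_1,j_2<h$. Store $W(w,j)$ in row $(w_1,j_1)$ and column $(w_2,j_2)$ of a matrix $W$ of order $kh=\Theta(\sqrt s)$.

Call the layers $0,r_1,r_2,p_1,p_2$ *special*. Each of (3.2)–(3.4) belongs to some $(w,j)$ and has at most four terms with coefficients $\pm1$, if a doubled term is counted twice. Every term lies at a terminal $(gw_1,g'w_2)$ with $g,g'\in\mathcal G$, in layer $j$, layer $j+1$ or a special layer. Pad each equation to four terms using an extra row of zeros, in column $(w_2,j_2)$.

The row of a term that is not padding is $(gw_1,j_1')$, where $j_1'$ is $j_1$, $j_1+1$, or one of five fixed values. Its column is $(g'w_2,j_2')$, where $j_2'$ is $j_2$, $j_2+1$, $0$, or one of five fixed values. Hence the row pattern of an equation is determined by $(w_1,j_1)$ and a bounded number of further choices. The same holds for the column pattern and $(w_2,j_2)$. So all these equations together use only $O(kh)$ patterns.

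**The other blocks.** Let $\theta$ be the least integer with $2^\theta\ge2khK$, and put $\tau=2^{-\theta}$. Let $Z$ consist of $\mathrm{diag}(Z_1,Z_2,W)$ and the zero row. Here $Z_1$ has order $n_0$, and $Z_2$ is diagonal of order $\theta$. All unused entries are set to zero by entry equations. Impose

$$
\begin{gathered}
2Z_1(i,j)+2W((i,j),0)=2\delta_{ij}\qquad(1\le i,j\le n_0),\\
Z_2(1,1)=\tfrac12,\qquad 2Z_2(u+1,u+1)=Z_2(u,u),\qquad W(w_0,0)=Z_2(\theta,\theta).
\end{gathered}\tag{3.5}
$$

In the first line the row pattern depends only on $i$ and the column pattern only on $j$. So (3.5) adds $O(n_0+\theta)$ patterns, and the width is $\Theta(\sqrt s)$. There are $O(s)$ equations in all, which gives the time bound.

**Verification.** The read-out is $1/\tau$ times layer $0$ at the inputs of $z$. Define $\Phi(t,z)$ by taking

$$Z_1=tI-\tau U,\qquad Z_2(u,u)=t2^{-u},\qquad W(\cdot,0)=\tau\zeta,$$

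with the other layers given by (3.2) and (3.3). It satisfies all $t$-equations except possibly those at the outputs. By Lemma 3.1(b), these hold when $\mathrm{res}_t(z)=0$. This proves (a).

If $t=1$ and $\|z\|_\infty\le1$, the entries of $W$ are at most $\tau K$ in modulus. Hence $\|W\|_2\le kh\tau K\le\frac12$, which proves (c).

For (b), errors in (3.2), (3.3) and (3.5) accumulate at most additively. Thus $W(\cdot,0)/\tau$ satisfies (3.1) and the input assignments with error $O((D+\theta)\delta/\tau)$. By Lemma 3.1(c), it equals $\zeta+O^*(\delta)$. The output equations and Lemma 3.1(b) give $\mathrm{res}_t(z)=O^*(\delta)$. Equations (3.2), (3.3) and (3.5) then determine all remaining entries up to $O^*(\delta)$.

For the last assertion, $\|I-\tau U\|_2\le1$ implies $U\succeq0$. Conversely, a solution of $P$ has $0\preceq U\preceq I$ and $\|z\|_\infty\le1$. □

### 3.4 From patterns to matrix entries

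We next spend one index per pattern and make each pattern equation a condition on a single entry.

Add to $\mathcal R$, as new elements, the patterns $(\chi_\mu,i)_{\mu=1}^4$ for all $i\in\mathcal I$ and all

$$\chi\in\{(1,1,-1,-1),\ (1,-1,1,-1),\ (1,-1,-1,1)\}.$$

Add to $\mathcal C$ the patterns $(j,j,j,j)$ for $j\in\mathcal J$. Call these the *copy patterns*.

Let $V_0$ consist of symbols $e_{\mu i}$ and $f_{\mu j}$ for $1\le\mu\le4$, $i\in\mathcal I$ and $j\in\mathcal J$. Let $V$ consist of $V_0$, a symbol $u_\rho$ for each row pattern, and a symbol $v_\gamma$ for each column pattern. Then $r:=|V|=\Theta(\sqrt s)$. Define

$$Q=\begin{pmatrix}I\\ Q_1\end{pmatrix}\in\mathbb R^{V\times V_0},\qquad R=\begin{pmatrix}-Q_1& I\end{pmatrix}.$$

Row $u_\rho$ of $Q_1$ has the entries $\epsilon_\mu/2$ in the four columns $e_{\mu i_\mu}$. Row $v_\gamma$ has the entries $1/2$ in the four columns $f_{\mu j_\mu}$. All other entries of $Q_1$ vanish. Then $\ker R=\mathrm{range}\,Q$, $RR^T\succeq I$ and $Q^TQ\succeq I$. For an array $Z$ put

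$$
M_t(Z)=\begin{pmatrix}tI&I_4\otimes Z\\ I_4\otimes Z^T&tI\end{pmatrix},\qquad\Gamma_t(Z)=QM_t(Z)Q^T .
$$

We *prescribe* values $\Gamma^\circ$ on the following unordered pairs of elements of $V$:

- $1$ on the diagonal;
- $0$ on pairs of distinct elements of $V_0$ other than the pairs $\{e_{\mu i},f_{\mu j}\}$;
- $\epsilon_\mu/2$ on $\{u_\rho,e_{\mu i_\mu}\}$, and $1/2$ on $\{v_\gamma,f_{\mu j_\mu}\}$;
- the right side of the entry equation for $Z(i,j)$, if there is one, on $\{e_{\mu i},f_{\mu j}\}$;
- a quarter of the right side of the pattern equation for $(\rho,\gamma)$, if there is one, on $\{u_\rho,v_\gamma\}$;
- $0$ on $\{u_\rho,v_\gamma\}$ if both are copy patterns.

All other pairs are *free*. A free pair receives the lower bound $L=0$ if it is $\{e_{\mu i},f_{\mu j}\}$ and $Z(i,j)$ has a sign constraint. Otherwise it receives $L=-2$. Note that every pair within the support of a row of $R$ is prescribed.

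**Lemma 3.3**

(a) *If $Z$ satisfies the $1$-equations, then $\Gamma_1(Z)$ takes the prescribed values.*

(b) *Let $t\in\{0,1\}$ and let $\Gamma$ be symmetric with $R\Gamma=0$. Suppose $|\Gamma-t\Gamma^\circ|\le\delta$ on the prescribed pairs. Then $Z(i,j):=\Gamma(e_{1i},f_{1j})$ satisfies the $t$-equations with error $O(\delta)$, and $\Gamma=\Gamma_t(Z)+O(\delta)$ entrywise.*

*Proof* The $(u_\rho,v_\gamma)$ entry of $\Gamma_t(Z)$ is $\frac14Z[\rho,\gamma]$, which vanishes for two copy patterns. The other values in (a) follow directly from the definitions.

In (b), $R\Gamma=0$ gives $\Gamma=Q\Gamma_0Q^T$, where $\Gamma_0$ is the block of $\Gamma$ on $V_0$. Put $Z^{(\mu)}(i,j)=\Gamma(e_{\mu i},f_{\mu j})$. The values prescribed on $V_0$ imply

$$\Gamma(u_\rho,v_\gamma)=\tfrac14\sum_\mu\epsilon_\mu Z^{(\mu)}(i_\mu,j_\mu)+O(\delta).$$

For the copy patterns this gives $\sum_\mu\chi_\mu Z^{(\mu)}=O(\delta)$ entrywise. The three vectors $\chi$ span the orthogonal complement of $(1,1,1,1)$, so $Z^{(\mu)}=Z+O(\delta)$ for all $\mu$. Therefore $\Gamma_0=M_t(Z)+O(\delta)$, and both claims follow. □

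### 3.5 The calibration instance

Let $\beta$ be the power of two in $(\frac1{8r},\frac1{4r}]$, and put

$$\nu=2\beta^2,\qquad\eta=(1-\ell)\nu/2,\qquad C=\nu R^TR .$$

The matrix $C$ vanishes on free pairs, and $|C_{ij}|\le\nu r\le\beta/2$. Also $C_{ii}\ge\nu/4$, because every index occurs in some row of $R$.

Define $B\in\mathcal S^r$ by $B_{ii}=1-C_{ii}$, by $B_{ij}=\beta$ on prescribed pairs with $i\neq j$, and by $B_{ij}=0$ on free pairs. Diagonal dominance gives $B\succeq\frac12I$.

Let $n=2r$ and index the rows by $(i,\sigma)\in V\times\{\pm1\}$. With $J_2=\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ and $F=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, set

$$
X_0=\ell J+(1-\ell)\,(B\otimes J_2+C\otimes F).\tag{3.6}
$$

Let $\mathcal N=\{y\otimes(1,-1)^T:Ry=0\}$, and let $\Pi$ be the orthogonal projector onto $\mathcal N^\perp$.

**Lemma 3.4** *The matrix $X_0$ is feasible for (1.1). Its entries over free pairs equal $\ell$, and its other off-diagonal entries are at least $\ell+\eta$. Moreover, $\ker X_0=\mathcal N$ and $X_0\succeq\eta\Pi$.*

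*Proof* The entry of $B\otimes J_2+C\otimes F$ at $((i,\sigma),(j,\sigma'))$ is $B_{ij}+\sigma\sigma'C_{ij}$. It equals $1$ on the diagonal and $0$ over free pairs, and it is at least $\beta/2$ elsewhere.

This matrix acts as $2B\succeq I$ on the vectors $y\otimes(1,1)^T$ and as $2C$ on the vectors $y\otimes(1,-1)^T$. The nonzero eigenvalues of $2C$ are at least $2\nu$, since $RR^T\succeq I$. Finally, $J\succeq0$ vanishes on $\mathcal N$. □

We give $G$ a unit diagonal. At an off-diagonal position $((i,\sigma),(j,\sigma'))$ we put

$$
G=X_0-\eta\sigma\sigma'\omega,\qquad
\omega=\begin{cases}\Gamma^\circ_{ij},&\{i,j\}\text{ prescribed},\\ 2,&\{i,j\}\text{ free and }\sigma\sigma'=1,\\ L_{ij},&\{i,j\}\text{ free and }\sigma\sigma'=-1.\end{cases}\tag{3.7}
$$

All entries of $G$ lie in $[-1,1]$. For $i=j$ this uses $2(1-\ell)C_{ii}\ge\eta$, and the other cases are immediate. The entries have a common denominator $O(n^2)$.

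For $\Gamma\in\mathcal S^r$ define $Y(\Gamma)=X_0-G-\eta\,\Gamma\otimes F$. Its off-diagonal entries are

$$
Y(\Gamma)_{(i,\sigma),(j,\sigma')}=\eta\sigma\sigma'(\omega-\Gamma_{ij}).\tag{3.8}
$$

Thus $Y(\Gamma)$ vanishes at the off-diagonal positions over a prescribed pair exactly when $\Gamma_{ij}=\Gamma^\circ_{ij}$. This includes the case $i=j$. It is nonnegative over a free pair exactly when $L_{ij}\le\Gamma_{ij}\le2$.

If a component of $z(Z)$ is $Z(i,j)/\tau$, define the same component of the *dual read-out* $z(Y)$ as

$$
\frac1{\eta\tau}\,(Y+G-X_0)_{(e_{1i},1),(f_{1j},-1)} .\tag{3.9}
$$

Then $z(Y(\Gamma))=z(Z)$, where $Z(i,j)=\Gamma(e_{1i},f_{1j})$.

> **Algorithm 1: Reduction of a normalized program to (1.1)**
>
> 1. Compute the rules (3.1) and factor $\pi_1,\pi_2$ by Lemma 3.2.
> 2. Form the array system (3.2)–(3.5).
> 3. Form $R$, the prescribed values $\Gamma^\circ$ and the bounds $L$.
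> 4. Return $X_0$ from (3.6), $G$ from (3.7) and the read-out (3.9).

Steps 3 and 4 handle $O(r^2)=O(s)$ entries, and $R$ has five nonzeros per row. So Algorithm 1 runs in time $s\log^{O(1)}s$.

## 4 Error analysis and equivalence

We first describe the exact multipliers and then the approximate ones. We use repeatedly that the symmetric matrices with range in $\mathcal N$ are the matrices $\Gamma\otimes F$ with $\Gamma$ symmetric and $R\Gamma=0$.

**Lemma 4.1** *The solutions $Y$ of (2.3) with $X=X_0$ are exactly the matrices $Y(\Gamma_1(\Phi(1,z)))$ for which $z$ solves $P$.*

*Proof* By Lemma 3.4, the conditions $S\succeq0$ and $SX_0=0$ say that $Y=Y(\Gamma)$ with $\Gamma\succeq0$ and $R\Gamma=0$. By Lemma 3.4 and (3.8), the other two conditions in (2.3) say that $\Gamma$ takes the prescribed values and satisfies $L\le\Gamma\le2$ on free pairs.

By Lemma 3.3, such a $\Gamma$ equals $\Gamma_1(Z)$ for some $Z$ satisfying the $1$-equations. Since $Q$ has full column rank, $\Gamma_1(Z)\succeq0$ if and only if $\|Z\|_2\le1$. In that case $|\Gamma_{ij}|\le1$, so the bounds on free pairs reduce to the sign constraints. The admissible $\Gamma$ therefore correspond to the solutions of the array system. Now apply Proposition 3.1. □

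**Lemma 4.2** *Let $Y\in\mathcal Y$ and $\Delta(Y)\le\delta\le1$, with $\Delta$ as in (2.2). Then $z(Y)=(U,x)$ satisfies*

$$\mathrm{res}_1(z(Y))=O^*(\sqrt\delta),\qquad U\succeq-O^*(\sqrt\delta)I,\qquad x\ge-O^*(\sqrt\delta).$$

*Proof* Since $f(Y)\le1$, Lemma 2.1(a) gives $Y=O^*(1)$. Hence $S:=S(Y)=O^*(1)$. The three terms in (2.2), together with Lemma 3.4, give

$$X(Y)=X_0+O^*(\sqrt\delta),\qquad\mathrm{tr}(\Pi S\Pi)\le\delta/\eta,$$

and show that the off-diagonal entries of $Y$ over prescribed pairs are at most $\delta/\eta$. As $S\succeq0$,

$$\|\Pi S\|_F^2\le\|S\|_2\,\mathrm{tr}(\Pi S\Pi)=O^*(\delta).$$

Write $(I-\Pi)S(I-\Pi)=\eta\,\Gamma\otimes F$. Then $\Gamma\succeq0$, $R\Gamma=0$, and

$$Y=X(Y)-G-S=Y(\Gamma)+O^*(\sqrt\delta).$$

By (3.8), $\Gamma$ satisfies the prescribed values and the lower bounds with error $O^*(\sqrt\delta)$.

Let $Z$ be the array from Lemma 3.3(b). It satisfies the $1$-equations and the sign constraints with error $O^*(\sqrt\delta)$. The block of $\Gamma$ on $V_0$ is positive semidefinite and equals $M_1(Z)+O^*(\sqrt\delta)$. Hence $\|Z\|_2\le1+O^*(\sqrt\delta)$.

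Proposition 3.1(b) and (c) now give the three estimates for $z(Z)$. They hold for $z(Y)=z(Z)+O^*(\sqrt\delta)$ as well. □

The constants in Lemma 4.2 are independent of $P$. Adding a fixed multiple of $s^c\sqrt\delta$ to the diagonal of $U$ and to each $x_j$ therefore produces an $O^*(\sqrt\delta)$-solution. We call this the *shifted read-out*.

**Theorem 4.1** *Fix a rational $\ell\in[0,1)$, and let $P$ be a normalized program of size $s$. In time $s\log^{O(1)}s$, Algorithm 1 constructs an instance of (1.1) of order $n=\Theta(\sqrt s)$ and a feasible matrix $X_0$. The matrix $G$ has unit diagonal and entries in $[-1,1]$ with a common denominator $O(n^2)$. There is a constant $c_0>0$, depending only on $\ell$, such that the following hold for $0<\varepsilon\le c_0/n^2$.*

(i) *$X^*=X_0$ if and only if $P$ is feasible. In that case $z(\cdot)$ is an affine bijection from the dual solution set onto the solution set of $P$.*

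(ii) *If $P$ is feasible, $Y\in\mathcal Y$ and $\varrho(Y)\le\varepsilon$, then the shifted read-out of $Y$ is an $O^*(\sqrt\varepsilon)$-solution of $P$.*

(iii) *If $\|X^*-X_0\|_F\le\varepsilon$, then $P$ has an $O^*(\sqrt\varepsilon)$-solution.*

*Proof* Part (i) follows from Lemma 4.1 and Sect. 2.2.

In (ii), we have $\Delta(Y)=f(Y)-\min_{\mathcal Y}f$ by (i). Thus $\Delta(Y)=O(n^2\varepsilon)$ by Lemma 2.1(b), and Lemma 4.2 applies.

In (iii), a dual solution $Y^*$ satisfies

$$\Delta(Y^*)=\tfrac12\|X_0-G\|_F^2-\tfrac12\|X^*-G\|_F^2\le2n\varepsilon ,$$

and Lemma 4.2 applies again. □

By (i) and (iii), computing only $X^*$, to accuracy $\delta^2s^{-O(1)}$, distinguishes feasible programs from programs that have no $\delta$-solution.

**Remark 4.1** The order in Theorem 4.1 is optimal up to a factor $\sqrt{\log s}$, among constructions that preserve the solution set up to affine isomorphism and use denominators $n^{O(1)}$. To see this, consider

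$$x\in\mathbb R^4_+,\qquad \sum_j x_j=1,\qquad ax_1+x_2=x_3+x_4,$$

for integers $2\le a\le2^{s/2}$. For large $s$ these programs have size $s$. Their solution sets are trapezoids whose parallel sides have ratio $2a/(1+a)$, so no two are affinely isomorphic. There are only $2^{O(n^2\log n)}$ admissible matrices $G$ of order at most $n$. Hence $n^2\log n=\Omega(s)$.

**Remark 4.2** Let $\ell=0$ and let $P$ be feasible. Then every dual solution has diagonal entries $-\eta$. The dual of projecting $G-\eta I$ onto the doubly nonnegative cone is the minimization of $f(Y'-\eta I)$, up to a constant, over $Y'\ge0$ with zero diagonal. Its optimality gap is therefore $\Delta(Y'-\eta I)$. So Lemma 4.2 also reduces $P$ to solving the dual of the projection problem of [4].

We now prove the equivalence of running times.

**Theorem 4.2** *Fix a rational $\ell\in[0,1)$ and a real number $a\ge2$. The following are equivalent.*

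(i) *Some algorithm, given $\varepsilon\in(0,\frac12)$ and $G\in\mathcal S^n$ with entries in $[-1,1]$ and a common denominator at most $2^b$, finds $Y\in\mathcal Y$ with $\varrho(Y)\le\varepsilon$ in time $n^a(b+\log(n/\varepsilon))^{O(1)}$.*

(ii) *Some algorithm, given $\varepsilon\in(0,\frac12)$ and a feasible normalized program of size $s$, finds an $\varepsilon$-solution in time $s^{a/2}\log^{O(1)}(s/\varepsilon)$.*

*Proof* If (i) holds, apply it with accuracy $\varepsilon^2s^{-O(1)}$ to the instance from Theorem 4.1, where $b=O(\log s)$. This gives (ii).

Assume (ii). Consider the following system in $X,S,T,Y\in\mathcal S^n$ and scalars $\xi_{ij}\ge0$, $i<j$:

$$
\begin{gathered}
X\succeq0,\qquad S\succeq0,\qquad\begin{pmatrix}I&X\\X&T\end{pmatrix}\succeq0,\qquad Y\in\mathcal Y,\\
X_{ii}=1,\qquad X_{ij}-\xi_{ij}=\ell,\qquad X-G-Y=S,\qquad\mathrm{tr}\,T=\langle G,X\rangle+\langle E,Y\rangle .
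\end{gathered}\tag{4.1}
$$

By (2.3), a primal-dual solution together with $T=X^2$ satisfies (4.1).

Represent the three semidefinite matrices as diagonal blocks of one matrix of order $4n$, tied together by linear equations. Write each $Y_{ii}$ as a difference of nonnegative scalars. By Lemma 2.1(a), the solution just described has total trace and scalar sum $O(n^2)$. Adding a slack variable, rescaling and clearing denominators gives a feasible normalized program of size $s=O(n^2(b+\log n))$.

Take a $\delta$-solution with $\delta\le s^{-c}$ for a sufficiently large constant $c$, and undo the scaling. All variables are $O^*(1)$, the cone constraints hold, and the equations hold with error $O^*(\delta)$. The Schur complement gives $\mathrm{tr}\,T\ge\|X\|_F^2-O^*(\delta)$. Consequently,

$$
\langle X,S\rangle+2\sum_{i<j}\xi_{ij}Y_{ij}=\|X\|_F^2-\langle G,X\rangle-\langle E,Y\rangle+O^*(\delta)\le O^*(\delta).
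$$

All terms on the left are nonnegative, so $\min(\xi_{ij},Y_{ij})=O^*(\sqrt\delta)$.

Put $X'=[X-S]_+$ and $S'=[S-X]_+$. Then $X-X'=S-S'$ and $\langle X',S'\rangle=0$, so

$$\|X-X'\|_F^2=\langle X-X',S-S'\rangle\le\langle X,S\rangle .$$

Since $[\cdot]_+$ is nonexpansive, $X(Y)=X+O^*(\sqrt\delta)$. It follows that $\varrho(Y)=O^*(\sqrt\delta)$. Choosing $\delta=\varepsilon^2s^{-O(1)}$ proves (i). □

## 5 Regular instances

The instances above are usually degenerate, and their dual active sets are unknown. One might hope that the difficulty disappears once these two obstacles are removed. We show that it does not, because the reduction preserves regularity.

For $\lambda\ge1$, call a normalized program *$\lambda$-regular* if it has a solution with $U\succeq I/\lambda$ and $x\ge1/\lambda$, and if

$$
\|z\|_\infty\le\lambda\,\mathrm{res}_0(z)\qquad\text{for all }z.\tag{5.1}
$$

**Theorem 5.1** *If $P$ is $\lambda$-regular, then the instance constructed by Algorithm 1 is $\kappa$-regular with $\kappa=O^*(\lambda)$. Its solution is $X_0$, and its active positions are those over free pairs.*

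*Proof* The last sentence follows from Theorem 4.1(i) and Lemma 3.4. By (5.1), $P$ has a unique solution $z^*$. Put $Z^*=\Phi(1,z^*)$, $\Gamma^*=\Gamma_1(Z^*)$ and $Y^*=Y(\Gamma^*)$.

*(R1).* Proposition 3.1(c) gives $\|Z^*\|_2\le1-\tau/\lambda$. Hence $\Gamma^*\succeq(\tau/\lambda)QQ^T$. Since $Q^TQ\succeq I$, the matrix $S^*=\eta\,\Gamma^*\otimes F$ has range $\mathcal N$ and nonzero eigenvalues at least $2\eta\tau/\lambda$. Now $G+Y^*=X_0-S^*$, where $X_0$ has range $\mathcal N^\perp$ and nonzero eigenvalues at least $\eta$.

*(R2).* Inactive positions have slack at least $\eta$. By (3.8) and $|\Gamma^*_{ij}|\le1$, the multiplier at an active position is at least $\eta$ unless it comes from a sign constraint. In that case it equals $\eta\tau x^*_j\ge\eta\tau/\lambda$.

*(R3).* Let $H$ be supported on the diagonal and the active positions, and put $\delta=\|HX_0\|_F$. Lemma 3.4 gives $\|H\Pi\|_F\le\delta/\eta$. Hence

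$$H=(I-\Pi)H(I-\Pi)+O^*(\delta)=\Gamma\otimes F+O^*(\delta),\qquad R\Gamma=0 .$$

The matrix $H$ vanishes at $((i,1),(j,-1))$ for every prescribed pair $\{i,j\}$, including $i=j$. So $\Gamma=O^*(\delta)$ on the prescribed pairs.

Apply Lemma 3.3(b) and Proposition 3.1(b) with $t=0$. They give a vector $z$ with

$$\mathrm{res}_0(z)=O^*(\delta),\qquad\Gamma=\Gamma_0(\Phi(0,z))+O^*(\delta),$$

where $\Gamma_0(\cdot)$ is the linear map $\Gamma_t(\cdot)$ at $t=0$. By (5.1), $z=O^*(\lambda\delta)$. Therefore $H=O^*(\lambda\delta)$. □

**Theorem 5.2** *Fix a rational $\ell\in[0,1)$ and constants $c_1,c_2\ge1$. Let $m\ge2$, let $A\in\mathbb Z^{m\times m}$ be nonsingular with $N$ nonzeros, and let $b\in\mathbb Z^m$. Suppose that all $|A_{ij}|$, all $|b_i|$ and $\|A^{-1}\|_2$ are at most $m^{c_1}$. In time $N\log^{O(1)}N$ one can construct*

- *an instance of (1.1) of order $O(\sqrt{N\log m})$ that is $O(m^{c_3})$-regular, where $c_3$ depends only on $c_1$;*
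- *its primal solution and its active positions;*
- *a point $Y^0\in\mathcal Y$ with $\|Y^0-Y^*\|_F\le m^{-c_2}$.*

*From any $Y\in\mathcal Y$ with $\varrho(Y)\le\varepsilon\le c_0/n^2$, one can read off $A^{-1}b$ with error $m^{O(1)}\sqrt\varepsilon$. The implicit constants may depend on $c_1$ and $c_2$.*

*Proof* Let $\xi=A^{-1}b$. Let $T=m^{c_4}$, where $c_4$ is an integer so large that $T\ge2\|\xi\|_\infty$ and $T\ge\|b\|_\infty$. Consider the normalized program

$$
x\ge0,\qquad x_0\ge0,\qquad2mT\,Ax=b+TA\mathbf 1,\qquad x_0+\mathbf 1^Tx=1 .
$$

It has size $O(N\log m)$. Its unique solution $z^*$ has

$$x_j=\frac{\xi_j+T}{2mT}\in\Big[\frac1{4m},\frac3{4m}\Big],\qquad x_0\ge\frac14 .$$

The data in the first $m$ equations are at most $2Tm^{1+c_1}$ in modulus. So every $z=(x,x_0)$ satisfies $\|Ax\|_\infty\le m^{c_1}\mathrm{res}_0(z)$. The bound on $A^{-1}$ and the last equation then give (5.1) with $\lambda=O(m^{2c_1+1})$, independently of $T$. Theorem 5.1 yields the first two items.

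Let $z^0$ have $x_j=1/(2m)$ and $x_0=1/2$. Then $\|z^0-z^*\|_\infty\le\|\xi\|_\infty/(2T)$. Let $Y^0$ be the projection of $Y(\Gamma_1(\Phi(1,z^0)))$ onto $\mathcal Y$. All these maps have Lipschitz constant $O^*(1)$, so $\|Y^0-Y^*\|_F=O^*(\|\xi\|_\infty/T)$. This is at most $m^{-c_2}$ for large $c_4$. Each coefficient has $O(1)$ digits in base $k$, so $Y^0$ is computed within the stated time.

Finally, Theorem 4.1(ii) gives a point $z$ with $\mathrm{res}_0(z-z^*)=\mathrm{res}_1(z)=O^*(\sqrt\varepsilon)$. By (5.1), $2mTx-T\mathbf 1$ approximates $\xi$ as claimed. □

In Theorem 5.2 the difficulty lies entirely in the multipliers. These are the quantities that dual methods compute and on which their stopping tests are based. Since $c_3$ does not depend on $c_2$, the starting point can be placed within any fixed inverse power of the regularity bound.

**Corollary 5.1** *Let $\gamma\ge0$. Consider a method for (1.1) whose iterations cost $O(n^3)$ arithmetic operations each, and inputs $G$ with entries in $[-1,1]$ and a common denominator $O(n^2)$.*

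(i) *Suppose it always reaches $\varrho\le\varepsilon$ in $n^\gamma\log^{O(1)}(n/\varepsilon)$ iterations. Then feasible normalized programs of size $s$ can be solved to residual $\varepsilon$ in $s^{(3+\gamma)/2}\log^{O(1)}(s/\varepsilon)$ operations.*

(ii) *Suppose only that it does so in $n^\gamma\log^{O(1)}(n\kappa/\varepsilon)$ iterations on $\kappa$-regular instances, when given $X^*$, the active positions and a starting point within $(n\kappa)^{-c}$ of $Y^*$, for some fixed $c$. Then the linear systems of Theorem 5.2 can be solved to error $\varepsilon$ in $N^{(3+\gamma)/2}\log^{O(1)}(N/\varepsilon)$ operations.*

*Proof* Part (i) follows from Theorem 4.1. Part (ii) follows from Theorem 5.2 with $c_2$ sufficiently large. □

Both bounds are subquadratic as soon as $\gamma<1$.

## 6 Conclusion

We have shown that, at high accuracy, calibrating a correlation matrix of order $n$ with a uniform lower bound has the same worst-case running time exponent as solving feasible normalized programs of size $n^2$. The hardness holds for a single feasible set in each dimension, with only the target matrix varying. It therefore extends to every class of least squares semidefinite programs that contains (1.1). Under nondegeneracy and strict complementarity, and with the active set known, computing the multipliers is still as hard as solving polynomially conditioned sparse linear systems.

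These results are reductions, and they do not give unconditional lower bounds. They do not address low accuracy, random data, or bounds restricted to a band. They do show that the small iteration counts observed in [18] cannot be proved for all inputs without also obtaining a subquadratic algorithm for sparse normalized linear programs.
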